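# Growth of Label Cuts in Layered Automata: NEXPTIME-Completeness for Regular Explanations over Prescribed Domains and for Distance Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu and Yang identified explanations for the Regular constraint with label cuts. We ask how fast shortest explanations grow with the number $n$ of variables, in the worst case, given a DFA and a list of the permitted pairs of initial and current domains. For distance (min-plus) automata, the corresponding question is the quantitative form of the limitedness problem, which is PSPACE-complete. We prove that in both settings, for every fixed rational $\theta\in(0,1)$, deciding whether the growth is $\Omega(n^\theta)$ is NEXPTIME-complete. The growth exponent can need exponentially many digits, although it can be approximated to polynomially many digits in polynomial space. The lower bound stores Turing machine configurations in the exponents of nested repetitions. The upper bound shows that polynomial nesting depth always suffices. For Regular the list of domains is essential: if every pair is permitted, growth is bounded or linear.

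## 1 Introduction

A lazy clause generation solver learns from the reasons that its propagators give for removing values [12]. For the Regular constraint [13], Zhu and Yang [17] showed that reasons built from literals $X_i\neq v$ are label cuts in the unfolded automaton. They proved that a smallest reason for one deletion is NP-hard to find, and they measured short reasons on generated instances.

Behind such measurements lies a question about the automaton itself: how long can its shortest explanations become on $n$ variables? We study this question when a list prescribes the pairs of initial and current domains that may occur. It has a classical counterpart. A distance automaton assigns to each word the least weight of an accepting run, and one asks how fast this weight can grow with the length of the word. Whether it stays bounded is a PSPACE-complete problem [9, 10, 11].

We determine the complexity of the growth rate in both settings. For every fixed rational $\theta\in(0,1)$, deciding whether the growth is $\Omega(n^\theta)$ is NEXPTIME-complete. In particular, no polynomial-time algorithm distinguishes growth $\Theta(\sqrt n)$ from growth $o(\sqrt n)$, and this task is strictly harder than limitedness unless PSPACE = NEXPTIME. The difficulty comes from precision. The exponent can have exponentially many digits, while polynomial space suffices to approximate it.

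For the lower bound, we show that a shortest word of large value must solve a linear optimization problem whose unknowns are the logarithms of its repetition counts. A small automaton can pose an exponentially large problem of this kind. For the upper bound, we pass to network flows and describe extremal words by nested repetitions with real exponents. We then reduce the nesting depth to a polynomial without changing the optimum.

The results concern the analysis of an automaton over all lengths, with the alphabet as part of the input. They make no claim about solver running times.

## 2 Background and Related Work

**The Regular constraint and its explanations.** For a possibly partial DFA $\mathcal A=(Q,\Sigma,\delta,q_0,F)$, the constraint requires $X_1\cdots X_n$ to be accepted. Variable $X_i$ has an initial domain $D_i^0$ and a current domain $D_i\subseteq D_i^0$. The deletion $X_k\ne a$ is *valid* if no accepted word has $x_k=a$ and $x_i\in D_i$ for all $i\neq k$. An *explanation* is a set of labels $(i,v)$, with $i\ne k$ and $v\in D_i^0\setminus D_i$, that meets every accepted word over the initial domains with $x_k=a$. These are the label cuts of [17]. Explanations for decision diagrams were studied earlier in [7].

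**Distance automata.** A distance automaton is an NFA with weights in $\mathbb N$ on its transitions. Its value $f(u)$ is the least weight of an accepting run on $u$, or $\infty$ if there is none. Hashiguchi [9] proved that boundedness of the finite values is decidable. Simon [16] gave automata of growth $\Theta(n^{1/p})$ for every positive integer $p$. Colcombet and Daviaud [2] compare distance automata up to a factor $1+\varepsilon$.

**Max-plus automata.** For the dual model, Colcombet, Daviaud and Zuleger [3] proved that the least value on long words has a computable rational exponent. Domination up to a constant factor is PSPACE-complete in that model [5]. We know of no earlier lower bound beyond PSPACE for the growth exponent of either model.

**Sequential flows.** Colcombet, Fijalkow and Ohlmann [4] introduced flows through words of capacity matrices. Gimbert, Mascle and Totzke [8] decide their boundedness in polynomial space, using matrices with three values and expressions of polynomial height. Our schemes refine their iteration operation by real exponents. Our depth bound follows the idea of counting separated loops along nested iterations, as in Kirsten [10]. It must also preserve the exact tradeoff between flow and length.

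**Other ingredients.** The lower bound uses Savitch's halving recursion [14] and the stack encoding of Siegelmann and Sontag [15]. The use of short recursive definitions to encode exponential computations in real addition goes back to Fischer and Rabin [6].

## 3 Explanations as Sequential Flows

Logarithms have base 2. Hidden constants may depend on the instance.

**Definition 1 (Growth).** A *profile* $\mathcal P$ is an explicit list of pairs $(D^0,D)$ with $\emptyset\ne D\subseteq D^0\subseteq\Sigma$. An *instance* is a DFA with a profile, or a distance automaton. Its *growth* $g(n)$ is defined as follows, and is taken to be at least 1.

- For a DFA with a profile, $g(n)$ is the largest size of a minimum explanation, over all valid deletions on at most $n$ variables with $(D_i^0,D_i)\in\mathcal P$ at every position other than the target.
- For a distance automaton, $g(n)$ is the largest finite value of a word of length at most $n$.

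*Remark.* If $\mathcal P$ contains all pairs, then $g$ is bounded or linear. Indeed, an inclusion-minimal explanation is the only explanation once all other values are restored. The domain sequences in which every removed value is needed form a regular language. By pumping, the number of removed values on this language is bounded or reaches $\Omega(n)$. A similar argument is used for sensitivity in [1].

**Definition 2 (Flow system).** A flow system of *width* $w$ has a set $Q$ of $w$ vertices, a finite set $Z$ of colours, and finitely many letters. Each letter has a first colour, a last colour, and a capacity matrix in $(\mathbb N\cup\{\infty\})^{Q\times Q}$. A *word* is a nonempty sequence of letters whose adjacent colours match.

A word $u$ of length $n$ defines a network on $\{0,\dots,n\}\times Q$, in which letter $i$ gives the capacities from layer $i-1$ to layer $i$. Let $\Phi_u(p,q)$ be the maximum flow from $(0,p)$ to $(n,q)$.

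Two vertices $s,t$, an initial colour and a final colour are distinguished. A word with these end colours is *complete*. We require $\Phi_u(s,t)<\infty$ for complete words. The growth of the system is the maximum of 1 and of $\Phi_u(s,t)$ over complete words of length at most $n$.

Write $\langle u\rangle$ for a new letter with capacity matrix $\Phi_u$. For any number of factors,

$$\Phi_{u_1\cdots u_m}\ \le\ \Phi_{\langle u_1\rangle\cdots\langle u_m\rangle}\ \le\ w^2\,\Phi_{u_1\cdots u_m}.\tag{1}$$

For the first inequality, cut the paths of a flow at the factor boundaries. For the second, realize each of the $w^2$ edges of $\langle u_i\rangle$ by a flow in $u_i$, add these flows, and divide by $w^2$.

**Lemma 1.** An instance with $d$ states has a flow system of width at most $d+1$ with the same growth, up to constant factors and a constant shift of $n$. Its colours and letters have descriptions of polynomial length, which can be checked and evaluated in polynomial time.

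*Proof.* For a DFA, the vertices are its states and $s=t=q_0$. A pair $(D^0,D)$ gives the edge $(p,q)$ infinite capacity if a value of $D$ leads from $p$ to $q$. Otherwise the capacity is the number of values of $D^0$ that do so. The target position uses the pair $(\{a\},\{a\})$.

Colours record the states reachable through current domains and whether the target has occurred. A last letter, available exactly after a valid deletion with one target, joins $F$ to $t$ by infinite edges. An edge cut of capacity $c$ yields an explanation with at most $c$ labels. An explanation $E$ removes at most $d|E|$ transitions. The max-flow min-cut theorem gives the claim.

For a distance automaton, replace all positive weights by 1. A colour records the reachable states and an arbitrary linear order of all states. Vertex $i\in\{0,\dots,d\}$ stands for the first $i$ states in this order. On an input symbol, the edge from a set $S$ to a set $S'$ has capacity

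- $\infty$ if no transition leads from $S$ to the complement of $S'$;
- $0$ if a transition of weight 0 does;
- $1$ otherwise.

Take $s=t=0$. A first letter joins $s$ to the sets containing all initial states. A last letter, available when the input $u$ is accepted, joins the sets without accepting states to $t$. These edges are infinite.

Fix an optimal run. It starts inside the sets of any $s$–$t$ path and ends outside them. The path therefore uses a unit edge at one of the $f(u)$ positions where the run pays. Hence the flow is at most $(d+1)^2f(u)$.

Conversely, order each layer by distance from the initial states. For each integer $0\le h<f(u)$, the sets of states at distance at most $h$ form an $s$–$t$ path. If this path uses a unit edge, any transition crossing that edge starts at distance exactly $h$. No two paths share a unit edge, so the flow is at least $f(u)$. ∎

## 4 Hardness and Algorithms

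**Theorem 1.** For every fixed rational $\theta\in(0,1)$, deciding whether $g(n)=\Omega(n^\theta)$ is NEXPTIME-complete, both for DFAs with a profile and for distance automata. Hardness holds even under the promise $g(n)=O(n^\theta)$.

**Theorem 2.** Every instance has growth $\Theta(n^\alpha)$ for a rational $\alpha\in[0,1]$ with at most exponentially many bits. There are instances of both kinds, of size polynomial in $m$, whose exponent has numerator at least $2^{2^m-1}$ in lowest terms. Given $b$ in unary, $\alpha$ can be approximated within $2^{-b}$ in polynomial space.

Section 4.1 proves the lower bounds, and Section 4.2 proves the upper bounds.

### 4.1 Register programs and hardness

A *register program* is a rooted acyclic graph of instructions acting on a vector $r$ of nonnegative real registers. An instruction $I$ with successors $J,K$ has the following value. In copy and split we require $p\ne q$.

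| Instruction $I$ | Value $V_I(r)$ |
|---|---|
| stop | $0$ |
| $J\vee K$ | $\min\{V_J(r),V_K(r)\}$ |
| $J\wedge K$ | $\max\{V_J(r),V_K(r)\}$ |
| swap$(p,q)$; $J$ | $V_J(r[p:=r_q,\ q:=r_p])$ |
| copy$(p,q)$; $J$ | $r_p+V_J(r[q:=r_p])$ |
| split$(p,q)$; $J$ | the smaller of $V_J(r[q:=r_p,\ p:=0])$ and $\min_{0\le\sigma\le r_p}\big(r_p-\sigma+V_J(r[q:=\sigma])\big)$ |

The *value of the program* is the value of its root at $(1,0,\dots,0)$. By induction, each $V_I$ is Lipschitz and positively homogeneous. In the construction below, register $p$ demands a quantity of at least $N^{r_p}$, and $N^{V_I(r)}$ is the length needed to meet all demands.

**Lemma 2.** From a program of value $V>0$, one can construct in polynomial time a DFA with a profile and a distance automaton, both of growth $\Theta(n^{1/V})$.

*Proof.* **Words.** Insert idle instructions swap$(1,1)$ so that each instruction has a level and its successors lie one level deeper. Give each instruction $I$ four letters. An *$I$-word* has the form

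$$u=\mathtt{open}_I\ \ \mathtt{in}_I\,u_1\,\mathtt{out}_I\ \cdots\ \mathtt{in}_I\,u_m\,\mathtt{out}_I\ \ \mathtt{close}_I .$$

Its *children* $u_i$ are determined as follows:

- stop has none;
- $J\vee K$ has one $J$-word or one $K$-word;
- $J\wedge K$ has a $J$-word followed by a $K$-word;
- swap has one $J$-word;
- copy and split have any positive number of $J$-words.

Words of the root are *well formed*. Well-formedness can be checked separately on the projections to each two consecutive levels, by DFAs of polynomial size. Hence an NFA $\mathcal E$ of polynomial size accepts exactly the other words.

**A network.** The vertices are the registers and two private vertices $B_I,C_I$ for each instruction. On every letter, every vertex has a loop of infinite capacity, subject to the changes below. "Sends" replaces the loop by an infinite edge.

- For swap, $\mathtt{open}_I$ and $\mathtt{close}_I$ send $p$ to $q$ and $q$ to $p$.
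- For copy and split, $\mathtt{open}_I$ sends $q$ to $C_I$, and $\mathtt{close}_I$ sends $C_I$ to $q$. Vertex $p$ has no outgoing edge on $\mathtt{close}_I$.
- For copy, $\mathtt{out}_I$ has an extra edge $p\to q$ of capacity 1, and $\mathtt{close}_I$ sends $q$ to $p$.
- For split, $\mathtt{in}_I$ has an extra infinite edge $p\to q$, $\mathtt{out}_I$ sends $q$ to $B_I$, and $\mathtt{close}_I$ sends $B_I$ to $p$.

**A distance automaton.** The states are the registers and $O(1)$ private states for each instruction and register. The private states serve to skip children. A run that enters an $I$-word in a register $o$ normally guesses one child, reads it starting in $o$, and skips the others. Swap acts as in the network. For copy and split, a run entering in $q$ dies, and a run entering in $p$ has these options.

- For copy, it reads one child starting in $p$ or $q$, or it skips all children and pays 1 for each.
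- For split, it reads one child other than the last starting in $p$, or it reads every child starting in $q$.

In both cases it then returns to $p$. All other transitions have weight 0. No stack is needed: when a child ends, the current register and the letter $\mathtt{out}_I$ determine how to continue.

**Common properties.** In both devices, a path over an $I$-word that starts in a register $o$ can end only in $o$. This follows by induction. Let $F_o(u)$ be the maximum flow, respectively the least weight, from $o$ to $o$.

For a register not named by $I$ we have $F_o(u)=\min_iF_o(u_i)$, which is $\infty$ for stop. Swap exchanges $F_p$ and $F_q$. For copy and split, $F_q(u)=\infty$ and the following statements hold.

- **(C)** For copy, $F_p(u)\ge\min\{m,\min_iF_p(u_i),\min_iF_q(u_i)\}$. If $F_p(u)\ge x$, then at least $x/4$ children have both $F_p\ge x/4$ and $F_q\ge x/4$.
- **(S)** For split, $F_p(u)\ge\min\{\sum_iF_q(u_i),\min_{i<m}F_p(u_i)\}$. If $F_p(u)\ge x$, then some $i$ satisfies $\sum_{l\le i}F_q(u_l)\ge x/2$ and $F_p(u_l)\ge x/2$ for all $l<i$.

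For the automaton, the first inequalities are equalities, and the rest follows.

In the network, paths that cross a child from different registers are vertex-disjoint, since otherwise their tails could be exchanged. This gives the first inequalities, and with them $F_o\ge1$ throughout.

For the second part of (C), take an integral flow of value $X\geq x$. It uses the unit edges after $X$ distinct children. The $l$-th of these children carries $X-l+1$ units in $p$ and $l-1$ units in $q$. If $X\ge4$, take those with $X/4\le l-1\le3X/4$. If $X<4$, any one child suffices.

For the second part of (S), every path crosses one child in $q$ and all earlier children in $p$. Choose a median of the index of that child.

**Lengths.** Let $L_I(r)$ be the least length of an $I$-word with $F_o\ge2^{r_o}$ for all $o$. We prove by induction that, uniformly in $r$,

$$\log L_I(r)=V_I(r)+O(1).\tag{2}$$

Only copy and split need an argument. For the upper bound, use identical children: $\lceil2^{r_p}\rceil$ for copy, and one or $\lceil2^{r_p-\sigma}\rceil$ for the two options of split. The lower bound for copy follows from (C), because $V_J$ is Lipschitz.

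For split, put $x=2^{r_p}$ and take $i$ from (S). If $F_q(u_i)\ge x/4$, this child alone gives $\log|u|\ge V_J(r[q:=r_p,p:=0])-O(1)$. Otherwise, the numbers $y_l=\min\{F_q(u_l),x\}$ for $l<i$ have sum at least $x/4$. Some $l<i$ therefore has $|u_l|/y_l\le4|u|/x$. With $\sigma=\log y_l\in[0,r_p]$, we obtain

$$\log|u|\ \ge\ r_p-\sigma+V_J(r[q:=\sigma])-O(1).$$

This proves (2). By homogeneity, a shortest well-formed word with $F_1\ge N$ has length $\Theta(N^V)$. Since $V>0$, no well-formed word has $F_1=\infty$.

**The two instances.** In the distance automaton, make register 1 initial and accepting, and add a disjoint copy of $\mathcal E$ with weight 0. Ill-formed words now have value 0.

To the network, add a disjoint copy of $\mathcal E$ with infinite capacities. Add a start vertex with copies of the edges leaving register 1 and the initial states of $\mathcal E$. Turn the result into a partial DFA by giving every edge of every letter its own value. It accepts in register 1 and in the accepting states of $\mathcal E$.

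Each letter contributes one pair to the profile: $D^0$ contains all its edges, and $D$ contains its infinite edges. Both also contain a dummy value without transitions. Finally, a new initial state leads to the start vertex on a new value $c$.

Every deletion other than $X_1\ne c$ has the empty explanation. On a nonempty ill-formed word, the deletion $X_1\neq c$ is not valid. On a well-formed word each label is one unit edge, so a minimum explanation has size $F_1$. ∎

Next, let $\mathcal S\subseteq[0,1]^\kappa\times[0,1]^\kappa$ be a union of listed polyhedra. Assume that their inequalities have coefficients in $\{0,\pm1\}$ and integer right-hand sides in $[-3,3]$. Let $\varepsilon_0(x,y)\ge0$ be the minimum, over the polyhedra, of the largest violation of an inequality. Thus $\varepsilon_0(x,y)=0$ exactly when $(x,y)\in\mathcal S$. Define

$$\varepsilon_j(x,y)=\min_{z\in[0,1]^\kappa}\max\{\varepsilon_{j-1}(x,z),\varepsilon_{j-1}(z,y)\}.$$

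The minima exist by continuity. Hence $\varepsilon_j(x,y)=0$ exactly when $2^j$ steps of $\mathcal S$ lead from $x$ to $y$.

**Lemma 3.** From $\mathcal S$ and $m$ in unary, one can construct in polynomial time a program of value $\Lambda+\varepsilon_m(\mathbf 0,\mathbf 1)$, where $\Lambda=2\kappa(m+1)+3$.

*Proof.* Use register 1, which keeps the value 1, a scratch register $h$, and three blocks $x,y,z$ of $\kappa$ registers. Write $|x|$ for the sum of a block. We use two macros.

- *Pay* $p$ is copy$(p,h)$. It costs $r_p$.
- *Guess* $p$ is copy$(1,h)$; split$(h,p)$. It sets $r_p$ to any $\sigma\in[0,1]$ at cost $2-\sigma$.

The register $h$ is overwritten before each use, so the first option of split has the same effect as $\sigma=1$.

We construct instructions $R_j$ of value

$$3+2\kappa j+|x|+|y|+\varepsilon_j(x,y).\tag{3}$$

For an inequality $\sum_pc_pr_p\le\beta$, pay each register $p$ of $x$ and $y$ exactly $1+c_p$ times. Then pay register 1 exactly $3-\beta$ times and stop. The cost is $3+|x|+|y|+(\sum_pc_pr_p-\beta)$. Combine the inequalities of each polyhedron, together with $0\le0$, by $\wedge$. Combine the polyhedra by $\vee$. This gives $R_0$.

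For $j\ge1$, let $R_j$ guess the block $z$ and continue with

$$(\text{pay }y;\ \text{swap }y,z;\ R_{j-1})\ \wedge\ (\text{pay }x;\ \text{swap }x,z;\ R_{j-1}).$$

Guessing costs $2\kappa-|z|$. In either branch, the term $-|z|$ cancels against the value of $R_{j-1}$, which proves (3). The branches share one copy of $R_{j-1}$, so the size is polynomial.

The root copies register 1 into every register of $y$, at cost $\kappa$, and continues with $R_m$. ∎

*Proof of hardness in Theorem 1.* Fix a language in NEXPTIME and an input. Take a nondeterministic machine with two binary stacks that first pushes this input. Choose it, and a polynomially bounded $m$, so that it can accept within $2^m-2$ steps exactly when the input is in the language.

Encode a stack with symbols $b_1,b_2,\ldots\in\{1,3\}$, listed from the top, as $\sum_ib_i4^{-i}$. Let $\xi,\xi'\in[0,1]$ be its old and new codes.

- Pushing $b$ is the equation $4\xi'=\xi+b$.
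- Popping $b$ is $4\xi=\xi'+b$. For a valid code $\xi$, this has a solution $\xi'\in[0,1]$ exactly when $b$ is on top.
- The emptiness test is $\xi=\xi'=0$.

Keep four equal coordinates for each stack, so that all coefficients are in $\{0,\pm1\}$. Encode the control states, of which we assume at least two, by unit vectors. Each transition is then a polyhedron. Add steps from $\mathbf 0$ to the initial configuration, from accepting configurations to $\mathbf 1$, and from $\mathbf 1$ to itself. Lemma 3 yields a program $H$ of value $V_H\ge\Lambda$, with equality exactly when the input is accepted.

It remains to move the threshold to $1/\theta$. For programs with $1\le V_G\le V_H$ and a fresh register $q$, let $G*H$ be

$$\text{split}(1,q);\ \big(G\wedge(\text{swap}(1,q);\ H)\big).$$

The first option of split has value $V_H$, as does $\sigma=1$. Therefore

$$V_{G*H}=\min_{0\le\sigma\le1}\big(1-\sigma+\max\{V_G,\sigma V_H\}\big)=1+V_G\,(1-1/V_H).$$

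Taking for $G$ a single copy, of value 1, realizes the map $V\mapsto2-1/V$. Prefixing a copy into a fresh register realizes $V\mapsto V+1$.

Apply the first map $\Lambda-2$ times to a program of value 2. This gives a program $G$ of value $\Lambda/(\Lambda-1)$. Then $V_{G*H}\ge2$, with equality exactly when the input is accepted.

Both maps are strictly increasing, and some composition of them takes 2 to $1/\theta$. To see this, work backwards from $\lambda=1/\theta$. Replace $\lambda>2$ by $\lambda-1$, and replace $1<\lambda<2$ by $1/(2-\lambda)$. The number stays above 1 and its numerator decreases, so the process ends at 2.

We obtain a program of value at least $1/\theta$, with equality exactly when the input is accepted. Lemma 2 completes the reduction. ∎

*Proof of the lower bound in Theorem 2.* Take $\kappa=2$ and the single polyhedron $y_1=y_2$, $y_1+y_2\le x_1+1$. After $i$ steps from $\mathbf 0$, the largest reachable coordinate is $1-2^{-i}$. Following these largest values and jumping to $\mathbf 1$ in the last step shows that

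$$0<\varepsilon_m(\mathbf 0,\mathbf 1)\le2^{1-2^m}.$$

The number $1/\alpha=\Lambda+\varepsilon_m(\mathbf 0,\mathbf 1)$ is rational by Section 4.2. Its denominator is therefore at least $2^{2^m-1}$. ∎

### 4.2 Schemes of polynomial depth

Fix a flow system. Multiply matrices over $\mathbb R\cup\{\pm\infty\}$ by $(X\circ Y)(p,q)=\max_r\min\{X(p,r),Y(r,q)\}$.

**Definition 3 (Scheme).** A scheme $e$ has two end colours, a matrix $M(e)$, a cost $\lambda(e)$ and a depth. It has one of three forms.

- A *letter* has cost and depth 0. Its entries are $-\infty$, $0$ or $+\infty$ according as the capacity is zero, positive and finite, or infinite.
- A *product* of schemes with matching colours has the product matrix, the largest cost and the largest depth of its factors.
- A *ladder* $v^{[\tau;a,b]}$ is formed from a scheme $v$ with equal end colours, a real $\tau\ge0$, and vertices $a\ne b$. It has the colours of $v$, cost $\lambda(v)+\tau$, and depth one more than $v$. Its diagonal is that of $M(v)$. Its entry $(a,b)$ is
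$$\min\{M(v)(a,a),\ M(v)(a,b)+\tau,\ M(v)(b,b)\},$$
and all other entries are $-\infty$.

**Lemma 4.**

(a) For each scheme $e$ there are words $u_N$, $N\ge2$, with the same end colours, length $O(N^{\lambda(e)})$, and $\Phi_{u_N}(p,q)=\Omega(N^{M(e)(p,q)})$ for all $p,q$.

(b) There is a constant $C$ such that every complete word $u$ has a complete scheme $e$ with $\lambda(e)\le\log|u|+C$ and $M(e)(s,t)\ge\log\Phi_u(s,t)-C$.

*Proof.* For (a), replace each ladder by $\lceil N^\tau\rceil$ copies of its body, and apply (1) inductively. The flow from $a$ to $b$ waits at $a$, crosses in equal parts in the different copies, and then waits at $b$. Appendix A proves (b). ∎

A *demand* consists of two colours, a matrix $X$ over $\mathbb R\cup\{-\infty\}$, and a budget $\lambda$. A scheme with those end colours *meets* it if $M(e)\ge X$ and $\lambda(e)\le\lambda$. The *rank* of the demand is the least depth of such a scheme.

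**Lemma 5.** Every demand that can be met has rank at most $w^3$.

*Proof.* A *task* $L$ consists of

- a colour, a budget $\lambda$, and an exponent $\tau\ge0$;
- a set $R\subseteq Q$ of *rails*, with real values $x_r$;
- two distinct rails $a,b$ and a real $y\le\min\{x_a,x_b\}$.

Its *outer demand* has budget $\lambda$ and the matrix $X_L$ with $x_r$ at $(r,r)$, $y$ at $(a,b)$, and $-\infty$ elsewhere. Its *inner demand* has $\lambda-\tau$ and $y-\tau$ in place of $\lambda$ and $y$. If $v$ meets the inner demand, then $v^{[\tau;a,b]}$ meets the outer one. Call $L$ *$j$-critical* if the outer rank is $j$ and the inner rank is smaller, hence exactly $j-1$.

A demand $(X,\lambda)$ of rank $j$ *passes through* a $j$-critical task $L$ of budget $\lambda$ if there are schemes $A,B$, with suitable colours, depth at most $j$ and cost at most $\lambda$, such that

1. $X\le M(A)\circ X_L\circ M(B)$;
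2. for some $p,q$ we have $X(p,q)=y$, $M(A)(p,a)\ge y$ and $M(B)(b,q)\ge y$.

Here $A$ or $B$ may be empty, with the identity matrix for $\circ$.

**Every demand of rank $j\ge1$ passes through a task.** Let $e_1\cdots e_m$ meet it with depth $j$, where each factor is a letter or a ladder. Route each finite entry of $X$ along an optimal path of the matrix product. Let $X_i$ record the largest entry of $X$ routed through each entry of $e_i$. Then $X_i\le M(e_i)$ and $X\le X_1\circ\dots\circ X_m$, so some $(X_i,\lambda)$ has rank $j$.

For this $i$, we have $e_i=v^{[\tau;a,b]}$. The entry $y=X_i(a,b)$ is finite, since otherwise $v$ would meet $X_i$. Raise the entries $(a,a)$ and $(b,b)$ of $X_i$ to at least $y$. The result is still met by $e_i$, and it defines the required task.

From now on, always choose such a task with the fewest rails.

**The rails are separated.** We claim that no scheme $v$ of depth less than $j$ that meets the inner demand has distinct rails $r,r'$ with

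$$M(v)(r,r')\ge\min\{x_r,x_{r'}\}\quad\text{and}\quad M(v)(r',r)\ge\min\{x_r,x_{r'}\}.\tag{4}$$

Suppose otherwise, with $x_r\le x_{r'}$. Let $\varphi$ send $r$ to $r'$ and fix the other rails. If $\varphi a=\varphi b$, then $vv$ meets the outer demand, which contradicts its rank.

Otherwise, obtain $L'$ by removing $r$ and replacing $(a,b)$ with $(\varphi a,\varphi b)$. The scheme $vvv$ meets the inner demand of $L'$. Also $X_L\le M(v)\circ X_{L'}\circ M(v)$, so the outer rank of $L'$ cannot be less than $j$. Thus $L'$ is $j$-critical. The original demand passes through it with $Av$ and $vB$, contradicting the choice of $L$.

**A chain of tasks.** Start from a demand of rank $D\ge1$, and choose a task $L_D$ for it. For $j=D,\dots,2$, choose $L_{j-1}$ for the inner demand of $L_j$. Call the accompanying schemes $A_j,B_j$. They have depth at most $j-1$, and $\lambda_{j-1}=\lambda_j-\tau_j$.

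By condition 1, each rail $r$ of $L_j$ is routed through an entry $(r^-,r^+)$ of $X_{L_{j-1}}$. Both $r^-$ and $r^+$ are rails of $L_{j-1}$, with values at least $x_r$. If the entry in condition 2 is $(r,r)$, we choose $(r^-,r^+)=(a_{j-1},b_{j-1})$ for that rail.

The sets $\{r^-,r^+\}$ are pairwise disjoint. Indeed, let $e$ meet the outer demand of $L_{j-1}$ with depth $j-1$. Then $A_jeeB_j$ meets the inner demand of $L_j$. If the sets of $r$ and $r'$ shared a vertex, switching routes there between the two copies of $e$ would give (4).

It follows that $|R_{j-1}|\ge|R_j|$. If equality holds, then $r\mapsto r^-=r^+$ is a bijection of rails that does not decrease values. The entry in condition 2 must then be $(a_j,b_j)$, so $y_{j-1}=y_j-\tau_j$.

**No pair repeats.** Consider an interval of indices on which $|R_j|$ is constant, and identify rails by these bijections. Suppose that $(a_k,b_k)=(a_l,b_l)$ for some $l<k$ in the interval. Let $v$ meet the inner demand of $L_l$ with depth $l-1$. Put $\tau=\tau_l+\dots+\tau_k$, and form

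$$A_k\cdots A_{l+1}\ v^{[\tau;a_l,b_l]}\ B_{l+1}\cdots B_k .$$

This scheme has depth at most $k-1$ and cost at most $\lambda_l-\tau_l+\tau=\lambda_k$. It carries every rail of $L_k$ at its required value. Its entry $(a_k,b_k)$ is at least $y_k$, because both rails have value at least $y_k$ and $y_l-\tau_l+\tau=y_k$. It therefore meets the outer demand of $L_k$, a contradiction.

Each interval thus has at most $w^2$ indices, and there are at most $w$ intervals. ∎

*Proof of the upper bounds in Theorems 1 and 2.* Use the flow system of Lemma 1. Let $\lambda^*$ be the infimum of the costs of complete schemes with $M(e)(s,t)\ge1$. Multiplying all exponents of a scheme by a positive number multiplies its matrix and cost by that number. If there is no such scheme, Lemma 4(b) therefore shows that $g$ is bounded, and $\alpha=0$. Otherwise $\lambda^*\ge1$ by Lemma 4(a), since finite flows are $O(n)$.

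By Lemma 5, depth $w^3$ suffices. In each product of letters and ladders, fix an optimal path for each of the $w^2$ entries. If two factor boundaries agree in colour and in the positions of all these paths, delete the factors between them. No entry decreases and the cost does not increase. Products with at most $|Z|w^{w^2}$ factors therefore suffice, and the whole scheme has size $2^{\mathrm{poly}}$ in the size of the instance.

Fix the shape of such a scheme, and a path for every entry of every product. Minimizing the cost is now a linear program of size $2^{\mathrm{poly}}$ with coefficients in $\{0,\pm1\}$. Its variables are the exponents, lower bounds on the finite entries, and upper bounds on the costs. There are finitely many such programs. Hence $\lambda^*$ is attained by rational exponents with $2^{\mathrm{poly}}$ bits.

Lemma 4(a) gives $g(n)=\Omega(n^{1/\lambda^*})$. Lemma 4(b) and scaling give $\log\Phi_u(s,t)\le C+(\log|u|+C)/\lambda^*$ for all complete $u$. Thus $g(n)=\Theta(n^\alpha)$ with $\alpha=1/\lambda^*$. To verify $\alpha\ge\theta$ in NEXPTIME, guess a scheme of cost at most $1/\theta$ and evaluate it.

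For approximation, note that finite entries of schemes are nonnegative and matter only up to the value 1. We may therefore cap entries and exponents at 1. Round each exponent up to a multiple of $2^{-b}/w^3$. At depth $w^3$, this raises the cost by at most $2^{-b}$.

A nondeterministic machine can generate a rounded scheme from left to right. At each nesting level it stores one partial product, its cost and its end colours. This takes polynomial space. Savitch's theorem and binary search yield $\lambda^*$ within $2^{-b}$, or show that no scheme exists. Since $\lambda^*\ge1$, they also yield $\alpha$ within $2^{-b}$. ∎

## 5 Conclusion

Comparing the growth of a distance automaton with any fixed rational power strictly between constant and linear is NEXPTIME-complete. The same holds for shortest Regular explanations over a prescribed list of domains. Extremal words need only polynomial nesting depth, but their repetition exponents can encode an exponentially long computation.

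The reduction for Regular uses current domains with several values. We leave open the complexity when every current domain is a singleton, which is the case of explaining a complete assignment.

## Appendix A: Full Proof of Lemma 4(b)

### A.1 Compressing a word

For the induction we extend words by a set $T$ of *terminals* and by $k$ additive *weights*. A letter now has two colours, a positive length $\ell$, $k$ nonnegative weights, and a capacity matrix over $\mathbb N$ indexed by $Q\cup T$. No finite alphabet is fixed.

Each terminal has one source copy and one sink copy, shared by all layers. Its row gives edges from the source copy, and its column gives edges into the sink copy. This defines $\Phi_u$ on $(Q\cup T)^2$. Inequality (1) holds with $(w+|T|)^2$ in place of $w^2$. The letter $\langle u\rangle$ inherits the end colours, length and weights of $u$.

In this subsection, constants depend only on $w,|T|,|Z|,k$. A word $v$ is a *model* of $u$ if

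- it has the same end colours;
- it is given by an expression over letters of $u$ with $O(1)$ concatenations and integer powers;
- $\ell(v)=O(\ell(u))$, and each weight of $v$ is at least a constant fraction of that of $u$.

The model *preserves* a matrix $Y$ if $\Phi_v=\Omega(Y)$ entrywise. Call $u$ *$N$-compressible* if it has a model preserving $\min\{\Phi_u,N\}$. Constant factors in $N$ do not matter.

We use *substitution* repeatedly. Let $u=u_1\cdots u_m$. Take a model of $U=\langle u_1\rangle\cdots\langle u_m\rangle$, and replace each letter by a model of its factor. The result is a model of $u$. By (1), a flow in the model of $U$ survives up to a constant factor if the models of the factors preserve the capacities it uses. In particular, if $U$ and all $u_i$ are $N$-compressible, so is $u$. If $m=O(1)$, then $U$ is its own model.

**Lemma 6.** Every extended word $u$ has a model preserving $\Phi_u$.

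*Proof.* We use induction on $w$, simultaneously for all $T,Z,k$. Let $u$ have $n$ letters.

**Width zero.** The entries of $\Phi$ are additive, so treat them as weights. Decompose the walk of colours into a simple path and simple cycles. For each weight, either one letter carries a $1/(2|Z|)$ fraction of it, or some cycle $y$ has at least half the weight per unit length of $u$. Mark that letter, or the first letter of $y$.

Erase cycles within each unmarked stretch, leaving $O(1)$ letters. Insert $y^{\lceil\ell(u)/\ell(y)\rceil}$ before the mark of each chosen cycle. This is a model. Ignoring capacities, the same argument shows that words of any width are 0-compressible.

Now let $w\ge1$.

**Step 1: If a path $\pi$ from layer 0 to layer $n$ has all capacities at least $N$, then $u$ is $N$-compressible.** Turn $\pi$ into a new terminal. Record its vertex in the colour of each layer, and renumber the other vertices in order. This gives a word $\hat u$ of width $w-1$. Because of the colours, every word formed from letters of $\hat u$ corresponds to a word of width $w$ that again has such a path.

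For each pair $(p,q)$, decompose a maximum flow, of value $\phi$, into paths. If at least half of them avoid $\pi$, they form a flow in $\hat u$. Otherwise, let $i$ be a median of the layers where paths first meet $\pi$. At least $\phi/4$ paths first meet $\pi$ by layer $i$, and at least $\phi/4$ last meet it at layer $i$ or later.

Cut $\hat u$ at these $O(1)$ layers, and model each piece by induction. Flows in any union of consecutive pieces are preserved. This handles the first case.

In the second case, the model carries $\Omega(\phi)$ from $p$ into the distinguished path before the cut, unless $p$ is its first vertex. It also carries $\Omega(\phi)$ from that path after the cut to $q$, unless $q$ is its last vertex. The path joins these flows with value $\Omega(\min\{\phi,N\})$.

**Step 2: If a flow of value $N$ goes from layer 0 to layer $n$, with arbitrary endpoints, then $u$ is $N$-compressible.** Call this a *through flow*, and assume $N>0$. Use induction on the largest number $h$ of vertices that it visits in one layer. For $h=1$, apply Step 1.

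For $h>1$, divide the flow by $N$. The result gives the edge probabilities of a Markov chain $Y_0,\dots,Y_n$. Call $(i,p)$ *heavy* if $\Pr[Y_i=p]\ge1/(4w)$.

Start at a heavy vertex $(i,p)$ with $i=0$. Let $X$ be an independent copy of the chain, conditioned on $X_i=p$. Its law, multiplied by $N/(4w)$, is a feasible flow. Let $j>i$ be least such that $X$ and $Y$ meet during $[i,j]$ with probability at least $3/4$.

By the coupling inequality, the laws of $X_j$ and $Y_j$ have total variation distance at most $1/4$. Since $Y_j$ is heavy with probability at least $3/4$, $X_j$ is heavy with probability at least $1/2$. Some heavy vertex $(j,p')$ therefore receives flow at least $N/(8w^2)$ from $(i,p)$.

If $j-1>i$, the chains avoid each other during $[i,j-1]$ with probability greater than $1/4$. Fix a trajectory of $Y$ that $X$ avoids with at least this probability. The avoiding trajectories give a through flow on $[i,j-1]$ of value at least $N/(16w)$, with at most $h-1$ vertices per layer. By induction, and after appending its last letter, the block $[i,j]$ is $N$-compressible.

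Repeat from $(j,p')$. If no further $j$ exists, the same argument applies to the remaining suffix. The chosen heavy vertices form a path of capacity $\Omega(N)$ in the word of completed blocks. Step 1 and substitution finish this step.

**Step 3: All entries outside $T\times T$ can be preserved.** For each pair in $Q\times T$, take a maximum flow, of value $\phi$, and a median of the letters at which its paths end. At least $\phi/2$ units end by this letter, and every factor before it has a through flow of value at least $\phi/2$. Treat $T\times Q$ symmetrically. A flow for a pair in $Q\times Q$ is itself a through flow in every factor.

Cut before and after each median letter, and keep these letters. Apply Step 2 to each remaining piece, with $N$ equal to its maximum through flow. There are $O(1)$ pieces, so the flows just described survive.

**Step 4: The entries in $T\times T$ can be added one at a time.** Suppose that a set of entries, including those of Step 3, can be preserved for any number of weights. Let $(p,q)\in T\times T$ be another entry, with maximum flow $\phi$. If direct edges from $p$ to $q$ carry at least half the flow, add their capacity as a weight.

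Otherwise, discard those edges. Each remaining unit path visits an interval of layers. Choose a path decomposition minimizing the sum of the squared interval lengths. If one interval lies strictly inside another at both ends, the two paths are disjoint inside the layers, since exchanging tails would lower the sum. Chains of such nested intervals therefore have at most $w$ members. By Mirsky's theorem, at least $\phi/(2w)$ paths have no such nesting among them.

Order these intervals so that both endpoints are nondecreasing. Let $e_1$ be the right end of the first interval, and group the intervals that start by $e_1$. Repeat on the rest, obtaining $e_2<e_3<\cdots$. Every path of group $j$ visits layer $e_j$ and uses only letters $e_{j-1}+1,\dots,e_{j+1}+1$. Here $e_0=0$, and the last range ends at $n$.

Keep the residue class of $j$ modulo 3 with the most paths. In each kept group, choose a most frequently visited vertex $r_j$ of layer $e_j$. We obtain disjoint factors $x_jy_j$, split at $e_j$, and numbers $\phi_j$ with

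$$\phi_j\le\min\{\Phi_{x_j}(p,r_j),\Phi_{y_j}(r_j,q)\},\qquad\sum_j\phi_j\ge\frac{\phi}{6w^2}.$$

Factor $u$ into these blocks and the gaps between them. Give $\langle x_jy_j\rangle$ the additional weight $\phi_j$, and give the gaps weight 0. Apply the hypothesis to this word of blocks, and separately to each $x_j$, each $y_j$ and each gap. Then substitute.

A flow for a previously preserved entry uses only previously preserved entries of the blocks, so it survives. The model of $x_jy_j$ carries $\Omega(\phi_j)$ from $p$ to $q$. Flows between terminals in different blocks add, so the new weight guarantees a total of $\Omega(\phi)$. ∎

### A.2 From expressions to schemes

Let $u$ be a complete word. Replace infinite capacities by an integer larger than $\Phi_u(s,t)$, and apply Lemma 6 with unit lengths and no terminals. After restoring the capacities, we have a complete word of length $O(|u|)$ and flow $\Omega(\Phi_u(s,t))$, given by an expression of bounded size.

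It remains to translate each subexpression, with word $v$, into a scheme $e$ with the same end colours and with

$$\lambda(e)\le\log|v|,\qquad M(e)\ge\log\Phi_v-O(1).$$

Letters are immediate. For a concatenation, a $1/w$ fraction of any flow passes through one vertex of the common boundary, so the product scheme works.

Consider a power of $v$, and let $e$ be the scheme for $v$. There is an integer $\omega$, depending only on $w$, such that the $\omega$-th power of every Boolean $w\times w$ matrix is idempotent. Applying this at every threshold shows that $E=M(e^\omega)$ satisfies $E\circ E=E$. Bounded powers are products, so it suffices to treat $(v^\omega)^k$ with $k\ge3$.

Take a flow of finite value $\phi>0$ from $p$ to $q$ in $\langle v^\omega\rangle^k$. At least $\phi/w^2$ of it shares a first edge $(p,x)$ and a last edge $(y,q)$. Fewer than $kw^2$ edges lie between them. Those of capacity below $\phi/(kw^4)$ therefore cannot separate $x$ from $y$. Since $E^{k-2}=E$, for some $\mu=\log\phi-O(1)$ we have

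$$E(p,x)\ge\mu,\qquad E(x,y)\ge\mu-\log k,\qquad E(y,q)\ge\mu .$$

Since $E=E^{w+2}$ and a path with $w+2$ steps repeats an interior vertex, there is a vertex $a$ with $E(p,a),E(a,a),E(a,x)\ge\mu$. Likewise there is a vertex $b$ with $E(y,b),E(b,b),E(b,q)\ge\mu$. Then $E(a,b)\ge\mu-\log k$.

Now consider the scheme

$$e^\omega\ \Big(\prod_{a'\ne b'}(e^\omega)^{[\log k;\,a',b']}\Big)\ e^\omega,$$

with the ladders in any fixed order. Its entry $(p,q)$ is at least $\mu$: go to $a$, cross to $b$ in the ladder for $(a,b)$ if $a\ne b$, and leave for $q$. Its cost is at most $\lambda(e)+\log k$, and it does not depend on $(p,q)$. Together with (1), this completes the translation and proves Lemma 4(b). ∎
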